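# A short proof of the termatiko bound and its equality case in affine planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Termatiko sets describe the failures of the Interval-Passing Algorithm in compressed sensing. In this note, we obtain two theorems of Benson et al. from a single count. In a $j$-left regular Tanner graph of girth at least six, a nonempty termatiko set has at least $j$ elements, and this is sharp for every $j\ge2$. In the affine plane over $\mathbb F_q$, with the origin retained and lines as variable nodes, the smallest nonempty termatiko sets are exactly the parallel classes. The count also determines the termatiko distance for the lines of projective spaces of dimension at least three, and disproves two conjectures of Benson et al. in those dimensions.

## 1 Introduction

In compressed sensing, a sparse vector $\mathbf x$ is to be reconstructed from a short vector of measurements $M\mathbf x$. For nonnegative signals, the Interval-Passing Algorithm (IPA) [1] attempts this by exchanging bounds along the edges of the Tanner graph of $M$. Yakimenka and Rosnes showed that it fails precisely when the support of $\mathbf x$ contains a nonempty *termatiko set* [2, Theorem 3]. The smallest such sets therefore determine the sparsity up to which recovery is guaranteed.

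Benson et al. [3] give two principal theorems about these sets. The first is the sharp bound $|T|\ge j$ for nonempty termatiko sets in $j$-left regular graphs of girth at least six [3, Theorem 3.4]. Its proof treats $j=2$ separately and then derives one contradiction for each of the two conditions in the definition. The second identifies the smallest termatiko sets of the finite affine plane as the parallel classes [3, Theorem 5.6]. Its proof requires a further argument, which tests both conditions on $q-1$ parallel lines and a transversal and then indicates how to treat other arrangements of $q$ lines.

The inequality $|T|\ge j$ appeared earlier in [2, Theorem 5]. For array matrices of column weight three, a separate analysis of configurations shows that the nodes of a termatiko set of size three have disjoint neighborhoods [2, Lemma 4].

We prove both theorems of [3] directly from the definition. The count that we use is standard: it is the one behind the Kautz–Singleton bound for superimposed codes [4]. The simplification is that both termatiko conditions supply the same input for this count, and they supply it at *every* check node adjacent to the set. For the inequality alone the saving is modest, since one count replaces the case distinctions. The larger saving is that the same count settles the case of equality, so no arrangements of lines need to be examined.

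Section 2 fixes the notation. Section 3 contains the count, and Section 4 applies it to finite geometries. We summarize in Section 5.

## 2 Preliminaries

The *Tanner graph* $G=(V,W;E)$ of a binary matrix $M$ has a *variable node* in $V$ for each column, a *check node* in $W$ for each row, and an edge for each entry equal to 1. We write $N(v)$ for the set of neighbors of a vertex $v$, and $N(X)=\bigcup_{v\in X}N(v)$. The graph is *$j$-left regular* if every variable node has degree $j$. It has *girth at least six* if it contains no 4-cycle, that is, if two distinct variable nodes never have two common neighbors. A set $S\subseteq V$ is a *stopping set* if no check node has exactly one neighbor in $S$.

We use the same definition as [3], which comes from [2, Theorem 2].

**Definition 2.1.** Given $T\subseteq V$, put $U=\{u\in V\setminus T\mid N(u)\subseteq N(T)\}$. We call $T$ a *termatiko set* if every $c\in N(T)$ meets one of the following conditions.

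I. The node $c$ has a neighbor $u\in U$.

II. The node $c$ has no neighbor in $U$, but it has distinct neighbors $v_1,v_2\in T$ such that every node of $N(v_1)\cup N(v_2)$ has at least two neighbors in $T$.

The *termatiko distance* $t_{\min}$ is the least cardinality of a nonempty termatiko set.

All of our constructions are instances of the following example, which is the splitting observation of [2, Section III-E].

**Example 2.2.** Suppose that $T,T'\subseteq V$ are disjoint and $N(T)=N(T')$. Then $T'\subseteq U$, so Condition I holds at every node of $N(T)$. Hence $T$ is a termatiko set.

## 3 Termatiko sets in left-regular Tanner graphs

The next statement is [3, Theorem 3.4], with a description of the case of equality added. The grid at the end of the proof is the graph constructed in [3].

**Theorem 3.1.** *Let $j\ge1$, and let $T$ be a nonempty termatiko set in a $j$-left regular Tanner graph of girth at least six. Then $|T|\ge j$, and if $|T|=j$, the nodes of $T$ have pairwise disjoint neighborhoods. For each $j\ge2$, some such graph has $t_{\min}=j$.*

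*Proof.* Let $c$ be any node of $N(T)$. Definition 2.1 provides a neighbor $x$ of $c$ with
$$N(x)\subseteq N(T\setminus\{x\}),$$
namely the node $u$ of Condition I or the node $v_1$ of Condition II. Thus the $j$ sets
$$N(d)\cap(T\setminus\{x\}),\qquad d\in N(x),$$
are nonempty. They are pairwise disjoint, because no other variable node shares two neighbors with $x$. Hence $|T|\ge|T\setminus\{x\}|\ge j$.

If $|T|=j$, then $x\notin T$ and all $j$ sets are singletons. Taking $d=c$ shows that $c$ has exactly one neighbor in $T$. Since $c$ was arbitrary, the nodes of $T$ have pairwise disjoint neighborhoods.

For sharpness, take the cells of a $j\times j$ grid as check nodes and its rows and columns as variable nodes, with adjacency given by containment. Each variable node contains $j$ cells, and any two share at most one. The rows and the columns cover the same cells, so the $j$ rows form a termatiko set by Example 2.2. □

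## 4 Termatiko sets in finite geometries

Let $q$ be a prime power. The affine, or Euclidean, geometry $\mathrm{EG}_0(m,q)$ has point set $\mathbb F_q^m$, and its lines are the cosets of the one-dimensional subspaces. The points and lines of the projective geometry $\mathrm{PG}(m,q)$ are the one- and two-dimensional subspaces of $\mathbb F_q^{m+1}$.

As in [3], lines are variable nodes and points are check nodes. Two lines share at most one point, so both Tanner graphs have girth at least six. They are left regular of degrees $q$ and $q+1$, respectively.

The lines of $\mathrm{EG}_0(2,q)$ fall into $q+1$ *parallel classes*. Each class partitions the plane into $q$ lines, and lines from different classes meet. The classes are therefore the maximal sets of parallel lines. We can now prove [3, Theorem 5.6 and Corollary 5.7].

**Theorem 4.1.** *The smallest nonempty termatiko sets of $\mathrm{EG}_0(2,q)$ are exactly its parallel classes. In particular, $t_{\min}=q$.*

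*Proof.* Two different parallel classes have no line in common and cover the same points. By Example 2.2, every class is thus a termatiko set of size $q$. By Theorem 3.1, no nonempty termatiko set is smaller, and any termatiko set of size $q$ consists of $q$ pairwise disjoint lines. Such a set is a parallel class. □

The proof applies unchanged to any finite affine plane of order $q\ge2$.

**Remark 4.2.** In [3], the theorem is stated with the symbol $\mathrm{EG}(2,q)$, which is introduced there for the plane with the origin and the lines through it deleted. The proofs of Proposition 5.4 and Theorem 5.6 of [3], however, work in the complete plane, with $q+1$ lines through each point and $q$ lines in each class.

This is the only reading under which the theorem is true. After the deletion, each remaining line still has $q$ points and lines from different classes still meet, but each class has only $q-1$ lines. By Theorem 3.1, no maximal set of parallel lines is then a termatiko set.

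The equality case also answers two questions about projective geometries. Conjecture 5.11 of [3] asserts that $t_{\min}(\mathrm{PG}(m,q))$ is the same for all $m\ge2$. Conjecture 5.16 asserts that the smallest termatiko sets of $\mathrm{PG}(m,q)$ have $U=\emptyset$ and are stopping sets. The two rulings of a hyperbolic quadric, a classical configuration [5], show that both fail for every $m\ge3$ and every $q$.

**Corollary 4.3.** *For $m\ge3$, we have $t_{\min}(\mathrm{PG}(m,q))=q+1$, and no termatiko set of that size is a stopping set. On the other hand, $t_{\min}(\mathrm{PG}(2,q))\ge q+2$.*

*Proof.* By Theorem 3.1, a nonempty termatiko set of $\mathrm{PG}(m,q)$ has at least $q+1$ lines, and if it has exactly $q+1$, they are pairwise disjoint. Such a set is not a stopping set. It cannot occur when $m=2$, since any two lines of a projective plane meet.

For $m\ge3$, identify a four-dimensional subspace of $\mathbb F_q^{m+1}$ with the space of $2\times2$ matrices. For each of the $q+1$ one-dimensional subspaces $A\subseteq\mathbb F_q^2$, the matrices with both columns in $A$ form a projective line. Let $T$ be the set of these $q+1$ lines, and define $T'$ in the same way using rows. Both sets cover exactly the points spanned by matrices of rank one. They have no line in common, since the column space is constant along a line of $T$ and varies along a line of $T'$. By Example 2.2, $T$ is a termatiko set. □

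## 5 Conclusion

Every check node adjacent to a termatiko set $T$ has a neighbor $x$ whose neighborhood is covered by $T\setminus\{x\}$. In a left-regular graph of girth at least six, one count at $x$ gives both the lower bound on $|T|$ and the disjointness of neighborhoods at equality. The classification in the affine plane follows at once. For projective planes we obtain only a lower bound, and we do not settle Conjecture 5.16 of [3] in the case $m=2$.
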